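# Reachable cones and input placement for network dynamical systems with unilateral inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a linear network cannot change sign, the states reachable from the origin form a convex cone. Ancona et al. stated that finitely many generalized eigendirections generate this cone. We show that this fails in general, and replace it by an exact description valid for every continuous-time system $\dot x=Ax+Bu$ with $u\ge0$. Given exact spectral data, two finite procedures return the largest subspaces of the cone and of its closure, and linear programs decide whether the cone is closed and whether its closure is polyhedral. We then consider placing $m$ unilateral inputs, each on one node, so as to maximize the number of controllable nodes. For rational $A$ and even $m$, a polynomial-time greedy algorithm attains a fraction $1-e^{-1/2}$ of the optimum. For each fixed $m\ge2$, the fraction $\lfloor m/2\rfloor/m$ is attainable in polynomial time. Neither constant can be improved unless P = NP.

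## I. Introduction

Many actuators in network systems work in one direction only: a generator injects power, a cable pulls, a drug inhibits a gene. Complete controllability under such constraints was characterized by Saperstone and Yorke [2] and by Brammer [3], and treated geometrically in [4]. Lindmark and Altafini [5] studied how to obtain it in networks with few inputs. When the inputs are too few, one needs to know which states remain reachable, which nodes remain controllable, and where the inputs are best placed.

Ancona, Lo Iudice, Coppola, De Lellis and Garofalo [1] addressed these questions. Their main theorem states that the reachable set is a polyhedral cone built from generalized eigenvectors, and reads the largest reachable subspace off that cone. From it they derive a lower bound on the number of controllable nodes and a placement heuristic without a performance guarantee. The theorem needs correction. For a chain of three integrators, even the closure of the reachable set is not polyhedral. In the sample network of [1], the largest reachable subspace has dimension zero rather than five.

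The closest exact results known to us concern a single input. Ohta, Maeda and Kodama [6] studied the continuous-time cone in connection with positive realization. In discrete time, Farina and Benvenuti [7], [8] characterized polyhedrality and the dimension of the largest reachable subspace, and [9] gives an invariance test for positive systems. Output controllability with nonnegative inputs was characterized by Eden et al. [10]. For unconstrained inputs, hardness results and greedy placement guarantees appear in [11], [12].

In this paper we allow any number of inputs and any Jordan structure. Theorem 1 describes the reachable cone and computes the lineality spaces of the cone and of its closure. Theorem 2 determines exactly when each of the two is polyhedral. Corollary 1 then gives the best coordinate-independent lower bound on the number of controllable nodes. Finally, Theorems 3 and 4 give matching algorithms and NP-hardness results for the placement problem of [1], both for even budgets and for each fixed budget $m\ge 2$.

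## II. Preliminaries

We write $\mathfrak e_i$ for the $i$-th versor, $\mathrm{Span}^+$ for the set of finite nonnegative combinations, and $\operatorname{ri}$ for the relative interior. The *lineality space* of a convex cone $\mathcal P$ is $\mathcal P\cap-\mathcal P$, and $\mathcal P$ is *pointed* if this space is $\{0\}$. A square matrix is *Metzler* if its off-diagonal entries are nonnegative.

We use the following standard facts [13]. A convex set and its closure have the same relative interior, and relative interiors commute with finite sums. A closed pointed cone is positively spanned by its extreme rays. If no nontrivial nonnegative combination of finitely many vectors vanishes, some linear functional is positive on all of them (Gordan's theorem).

Let $A\in\mathbb R^{n\times n}$ have spectral projectors $\Pi_\lambda$, and let $b\in\mathbb R^n$ be nonzero. Let $(\rho,k)$ be the lexicographically largest pair $(\Re\lambda,k)$ for which $(A-\lambda I)^k\Pi_\lambda b\ne0$. For real $\omega$, put $v_\omega=(A-\lambda I)^k\Pi_\lambda b/k!$ with $\lambda=\rho+\mathrm i\omega$, taking $\Pi_\lambda=0$ off the spectrum. Then $Av_\omega=(\rho+\mathrm i\omega)v_\omega$, $v_{-\omega}=\overline{v_\omega}$, and

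$$t^{-k}e^{-\rho t}e^{At}b=\sum_\omega v_\omega e^{\mathrm i\omega t}+o(1),\qquad t\to\infty. \tag{1}$$

We call $\delta(b):=v_0$ the *drift* of $b$, and set $\delta(0)=0$. A drift is either zero or a real eigenvector. The real and imaginary parts of all the $v_\omega$ span a nonzero $A$-invariant subspace $\mathcal W(b)$.

**Lemma 1.** *Let $b\neq0$, and let a closed convex cone $\mathcal P$ contain $e^{At}b$ for all $t\ge0$. Then $\delta(b)\in\mathcal P$. If $\delta(b)=0$, then $\mathcal W(b)\subseteq\mathcal P$.*

*Proof.* Take $\omega\ne0$ and $\zeta\in\mathbb C$ with $|\zeta|\le1$. Multiply (1) by the nonnegative weight $1+\Re(\zeta e^{-\mathrm i\omega t})$, average over $[1,T]$, and let $T\to\infty$. This gives $v_0+\Re(\zeta v_\omega)\in\mathcal P$. Choose $\zeta=0$ for the first claim and $\zeta=\pm1,\pm\mathrm i$ for the second. ∎

## III. Problem formulation

Consider a network with nodes $\mathcal V=\{1,\dots,n\}$ and dynamics

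$$\dot x=Ax+Bu,\qquad B=[b_1,\dots,b_m],\qquad u(t)\in\mathbb R^m_{\ge0},$$

with bounded measurable inputs. After reversing time in the input, the set of states reachable from the origin in finite time is the convex cone

$$\mathcal R=\Big\{\int_0^\infty e^{At}Bv(t)\,dt:\ v\ge0\text{ bounded, measurable, of compact support}\Big\}. \tag{2}$$

For $S\subseteq\{1,\dots,m\}$, define

$$\mathcal C_S=\overline{\mathrm{Span}^+\{e^{At}b_j:t\ge0,\ j\in S\}},\qquad \mathcal K_S=\mathrm{Span}\{A^kb_j:k\ge0,\ j\in S\}.$$

The Kalman space $\mathcal K_S$ is the span of $\mathcal C_S$, and both are $\{0\}$ when $S$ is empty. We omit the subscript when $S$ contains all inputs. Using short pulses in (2) shows that $\mathcal C=\overline{\mathcal R}$. We denote by $\mathcal L$ and $\mathcal Z$ the lineality spaces of $\mathcal R$ and $\mathcal C$, respectively.

Working *modulo* an $A$-invariant subspace means replacing $A$ and the $b_j$ by the induced map and vectors in the quotient. If the subspace lies in $\mathcal R$, then $\mathcal R$ is the full preimage of the corresponding cone of the quotient system. The same holds for $\mathcal C$.

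**Example 1.** Let $\dot x_1=u$, $\dot x_2=x_1$, $\dot x_3=x_2$. The vectors $e^{At}b=(1,t,t^2/2)$ generate distinct extreme rays of the quadratic cone $\{x_1,x_3\ge0,\ x_2^2\le2x_1x_3\}$, and hence of its subcone $\mathcal C$. Thus neither $\mathcal R$ nor $\mathcal C$ is finitely generated, contrary to [1, Theorem 1(i)].

**Definition 1.** A node subset $\mathcal V_s$ is *unilaterally reachable* if its state can be steered to any value in finite time from $x(0)=0$. It is *unilaterally controllable* if this can be done from every $x(0)$. We denote by $\tau(B)$ the largest size of a unilaterally controllable subset.

As in [1], a *placement* is a matrix $B$ whose columns have the form $\pm\mathfrak e_i$. We study

$$\tau_m=\max_B\tau(B),\qquad \ell_m=\max_B\dim\mathcal L,$$

where both maxima run over placements with $m$ columns. The first is the problem posed in [1], and the second is the objective of the first step of its heuristic. In Section IV, $B$ is an arbitrary real matrix.

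## IV. Unilaterally reachable states and node subsets

We introduce two procedures. The first discards inputs whose effect can never be undone.

**Procedure 1.** Start from $S=\{1,\dots,m\}$. Look for $\lambda\in\mathbb R$ and $y\in\mathbb R^n$ such that

$$y^{\mathrm T}(A-\lambda I)\mathcal K_S=\{0\},\qquad y^{\mathrm T}b_j\ge0\ \ (j\in S),\qquad \sum_{j\in S}y^{\mathrm T}b_j>0. \tag{3}$$

If they exist, remove from $S$ every $j$ with $y^{\mathrm T}b_j>0$ and repeat. Otherwise return $S^\star=S$.

**Procedure 2.** Start from $\mathcal Y=\{0\}$. In each round, compute modulo $\mathcal Y$, and let $J=\{j:b_j\ne0\}$.

- (a) If $\delta(b_j)=0$ for some $j\in J$, replace $\mathcal Y$ by the preimage of $\mathcal W(b_j)$ and repeat.
- (b) Otherwise, if $\sum_{j\in J}\alpha_j\delta(b_j)=0$ for some nonzero $\alpha\ge0$, replace $\mathcal Y$ by the preimage of $\mathrm{Span}\{\delta(b_j):\alpha_j>0\}$ and repeat.
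- (c) Otherwise return $\mathcal Y^\star=\mathcal Y$.

Procedure 1 makes at most $m$ updates. Since $\lambda$ in (3) must be an eigenvalue of $A$, each round needs one linear program per real eigenvalue. In Procedure 2, the subspace $\mathcal Y$ stays $A$-invariant and grows strictly, so there are at most $n$ updates.

**Theorem 1.** *For every real pair $(A,B)$, and whatever choices are made in the procedures:*

*(i) $\mathcal R=\bigcup_{S\subseteq\{1,\dots,m\}}\operatorname{ri}\mathcal C_S$;*

*(ii) the largest reachable subspace is $\mathcal L=\mathcal K_{S^\star}$;*

*(iii) the largest subspace in the closure of $\mathcal R$ is $\mathcal Z=\mathcal Y^\star$.*

*Proof. Statement (i).* Let $\mathcal R_j$ be the cone reachable with input $j$ alone. It is convex with closure $\mathcal C_{\{j\}}$, so it contains $\operatorname{ri}\mathcal C_{\{j\}}$.

Conversely, let $x=\int e^{At}b_jv(t)\,dt$ with $v\ge0$ not almost everywhere zero. If $x\notin\operatorname{ri}\mathcal C_{\{j\}}$, some functional $y$ is nonnegative and not identically zero on $\mathcal C_{\{j\}}$, and vanishes at $x$. The nonnegative analytic function $y^{\mathrm T}e^{At}b_j$ then vanishes on a set of positive measure, hence everywhere, which is a contradiction. Therefore

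$$\mathcal R_j=\{0\}\cup\operatorname{ri}\mathcal C_{\{j\}}. \tag{4}$$

The claim follows from $\mathcal R=\sum_j\mathcal R_j$ and $\sum_{j\in S}\operatorname{ri}\mathcal C_{\{j\}}=\operatorname{ri}\mathcal C_S$.

*Statement (ii).* Let $v$ and $v'$ produce $x$ and $-x$ in (2). Then $w=v+v'$ satisfies $\int e^{At}Bw\,dt=0$. We claim that, throughout Procedure 1, $w_j=0$ almost everywhere for $j\notin S$. This is vacuous at the start. If it holds for $S$ and $(\lambda,y)$ satisfies (3), then

$$0=\sum_{j\in S}(y^{\mathrm T}b_j)\int_0^\infty e^{\lambda t}w_j(t)\,dt .$$

All terms are nonnegative, so $w_j=0$ for every removed index. Thus $v$ uses only inputs in $S^\star$, and $\mathcal L\subseteq\mathcal K_{S^\star}$.

The opposite inclusion is Brammer's criterion [3] on $\mathcal K_{S^\star}$, and we include a short proof. Let $\mathcal P$ be the cone of functionals on $\mathcal K_{S^\star}$ that are nonnegative on $\mathcal C_{S^\star}$. It is closed and invariant under the forward adjoint flow. It is pointed because $\mathcal C_{S^\star}$ spans $\mathcal K_{S^\star}$.

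If $\mathcal P\ne\{0\}$, Lemma 1 applied to the adjoint map shows that $\mathcal P$ contains a real eigenvector $y$ of that map. This $y$ cannot vanish on all $b_j$ with $j\in S^\star$, since it would then vanish on $\mathcal K_{S^\star}$. So (3) is solvable, contradicting termination. Hence $\mathcal P=\{0\}$ and $\mathcal C_{S^\star}=\mathcal K_{S^\star}$. By (i), $\mathcal K_{S^\star}\subseteq\mathcal R$.

*Statement (iii).* We first show by induction that $\mathcal Y\subseteq\mathcal C$. For an update of type (a), this is Lemma 1 in the quotient. For type (b), Lemma 1 puts all drifts in the quotient cone, and the relation puts $-\delta(b_j)$ there whenever $\alpha_j>0$.

It remains to show that $\mathcal C$ is pointed modulo $\mathcal Y^\star$. Work in that quotient. If $J$ is empty, the cone is $\{0\}$. Otherwise Gordan's theorem gives $y$ with $y^{\mathrm T}\delta(b_j)>0$ for all $j\in J$. Let $\Pi=\sum_{\lambda\in\mathbb R}\Pi_\lambda$. In (1), $\Pi$ fixes $v_0$ and annihilates every other $v_\omega$. Hence, for $j\in J$,

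$$y^{\mathrm T}\Pi e^{At}b_j=t^{k_j}e^{\rho_jt}\big(y^{\mathrm T}\delta(b_j)+o(1)\big),\qquad \|e^{At}b_j\|=O(t^{k_j}e^{\rho_jt}).$$

Consequently there are $T,\varepsilon>0$ such that

$$y^{\mathrm T}\Pi e^{AT}x\ge\varepsilon\|e^{AT}x\|$$

for every generator $x=e^{At}b_j$, $t\ge0$. This inequality defines a closed pointed convex cone, which therefore contains $\mathcal C$. ∎

### A. Polyhedrality of the reachable cone

We now determine when a finite description, as sought in [1], exists.

**Theorem 2.** *Let $(A,B)$ be any real pair.*

*(i) Work modulo $\mathcal L$, and let $\mathcal P$ be the positive span of those columns of $B$ that are eigenvectors of $A$. The following are equivalent: $\mathcal R$ is closed; $\mathcal R$ is polyhedral; every column of $B$ lies in $\mathcal P$. In that case $\mathcal R=\mathcal P$.*

*(ii) Work modulo $\mathcal Z$, and let $G=[b_1,\dots,b_m,\delta(b_1),\dots,\delta(b_m)]$. Then $\mathcal C$ is polyhedral if and only if $AG=GH$ for some Metzler matrix $H$. In that case the columns of $G$ positively span $\mathcal C$, which thus has at most $2m$ extreme rays.*

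*Proof. Statement (i).* Clearly $\mathcal P\subseteq\mathcal R$, and $\mathcal P$ is closed and invariant under $e^{At}$. If it contains all columns, then $\mathcal C\subseteq\mathcal P$, so $\mathcal R=\mathcal P$ is polyhedral. Polyhedral cones are closed.

Now suppose that $\mathcal R$ is closed. Being pointed in the quotient, it is spanned by its extreme rays. Write a generator of such a ray as $\sum_jx_j$ with $x_j\in\mathcal R_j$. Some $x_j$ is nonzero. It lies on the ray by extremality, and in $\operatorname{ri}\mathcal C_{\{j\}}$ by (4). A face containing a relative interior point of a convex subset contains that subset, so the ray contains $\mathcal C_{\{j\}}$. Hence $b_j$ is an eigenvector generating the ray, and $\mathcal R=\mathcal P$.

*Statement (ii).* Let $\mathcal Q$ be the positive span of the columns of $G$. By Lemma 1, $\mathcal Q\subseteq\mathcal C$. If $AG=GH$ with $H$ Metzler, then $e^{At}G=Ge^{Ht}$ and $e^{Ht}$ is entrywise nonnegative for $t\ge0$. Hence $\mathcal C=\mathcal Q$.

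Conversely, let $\mathcal C\neq\{0\}$ be defined by finitely many inequalities $w^{\mathrm T}x\ge0$. Let $\Sigma$ be the closure of the set of unit vectors $e^{At}b_j/\|e^{At}b_j\|$ with $t\ge0$ and $b_j\ne0$. Since $\mathcal C$ is pointed, the compact convex hull of $\Sigma$ avoids the origin. Thus $\mathrm{Span}^+\Sigma$ is closed and equals $\mathcal C$. Every extreme ray is therefore generated by some

$$x=\lim_{\nu\to\infty}\frac{e^{At_\nu}b_j}{\|e^{At_\nu}b_j\|},\qquad t_\nu\to t_*\in[0,\infty].$$

If $t_*=0$, then $x$ is a positive multiple of $b_j$. If $t_*>0$, then $e^{As}x\in\mathcal C$ for all $|s|<t_*$. Each inequality active at $x$ therefore satisfies $w^{\mathrm T}Ax=0$. The active inequalities have common kernel $\mathbb Rx$, so $x$ is a real eigenvector.

For finite $t_*$, it follows again that $x$ is a positive multiple of $b_j$. For $t_*=\infty$, passing to a subsequence in (1) shows that $x$ is a positive multiple of $\sum_\omega\zeta_\omega v_\omega$, with $|\zeta_\omega|=1$ and $\zeta_0=1$. The terms belong to distinct eigenvalues, so this sum can be a real eigenvector only if it equals $v_0=\delta(b_j)$. Hence $\mathcal C=\mathcal Q$.

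We finish with the argument of Schneider and Vidyasagar [14]. For a column $g$ of $G$ and a defining inequality $w$, forward invariance gives $w^{\mathrm T}Ag\ge0$ whenever $w^{\mathrm T}g=0$. So $(A+\alpha I)g\in\mathcal C=\mathcal Q$ for all columns when $\alpha$ is large. This means $(A+\alpha I)G=GH'$ with $H'\ge0$, and we take $H=H'-\alpha I$. ∎

The bound $2m$ is attained by $m$ decoupled double integrators. The test in (ii) resembles the single-input discrete-time test of [9], but here the list of candidate generators has length $2m$ whatever $n$ is.

### B. Node subset unilateral controllability

Let $\mathcal X_{\mathcal V_s}=\mathrm{Span}\{\mathfrak e_i:i\in\mathcal V_s\}$. The next lemma is known in substance: see [3], [10] for the dual condition and [1] for the equivalence of (a) and (b). We prove it without using [1, Theorem 1].

**Lemma 2.** *The following are equivalent:*

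*(a) $\mathcal V_s$ is unilaterally reachable;*

*(b) $\mathcal V_s$ is unilaterally controllable;*

*(c) the orthogonal projection of $\mathcal C$ on $\mathcal X_{\mathcal V_s}$ is all of $\mathcal X_{\mathcal V_s}$;*

*(d) no nonzero $y\in\mathcal X_{\mathcal V_s}$ satisfies $y^{\mathrm T}e^{At}B\ge0$ for all $t\ge0$.*

*Proof.* A convex cone is the whole space exactly when no nonzero functional is nonnegative on it. Applied to the projections of $\mathcal R$ and $\mathcal C$, this shows that (a), (c) and (d) are equivalent. Under (a), the finitely many targets $\pm\mathfrak e_i$, $i\in\mathcal V_s$, can be reached at a common time $T$ by first waiting at the origin. The forced response at time $T$ then takes every value on $\mathcal V_s$, so any free response can be compensated. This gives (b), and the converse is immediate. ∎

**Corollary 1.** *For every pair $(A,B)$,*

$$\dim\mathcal L\le\dim\mathcal Z\le\tau(B)\le\dim\mathcal K .$$

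*Moreover, $\tau(B)=\dim\mathcal Z$ after a suitable linear change of state coordinates.*

*Proof.* A basis matrix of $\mathcal Z$ has $\dim\mathcal Z$ independent rows, and their indices satisfy Lemma 2(c). The other inequalities follow from $\mathcal R\subseteq\mathcal C\subseteq\mathcal K$.

The functionals nonnegative on $\mathcal C$ span $\mathcal Z^\perp$. Choose $n-\dim\mathcal Z$ independent ones as part of a new coordinate system. By Lemma 2(d), none of the corresponding nodes belongs to a controllable subset. ∎

This raises the bound of [1, Corollary 2] from the dimension of the largest reachable subspace to $\dim\mathcal Z$. For general $B$, no coordinate-independent lower bound is larger.

## V. Greedy algorithm and its optimality

Let $A$ be rational and $2\le m\le2n$. For $\mathcal D\subseteq\mathcal V$, let $r(\mathcal D)$ be the rank of the Kalman matrix with input columns $\mathfrak e_i$, $i\in\mathcal D$. We run the usual rank greedy [11], [12] with half the budget.

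**Step 1. Choosing the driver nodes.** Starting from $\mathcal D=\varnothing$, add a node that increases $r$ the most. Do this $\lfloor m/2\rfloor$ times.

**Step 2. Choosing the inputs and the node subset.** Give $B$ the columns $\mathfrak e_i$ and $-\mathfrak e_i$ for each $i\in\mathcal D$, plus any further signed versor if $m$ is odd. Let $\mathcal V_s$ index a maximal independent set of rows of the Kalman matrix of $\mathcal D$.

**Theorem 3.** *Steps 1 and 2 run in polynomial time. The subset $\mathcal V_s$ is unilaterally controllable, and*

$$\dim\mathcal L\ge|\mathcal V_s|\ge\big(1-(1-1/m)^{\lfloor m/2\rfloor}\big)\tau_m .$$

*For even $m$, the factor exceeds $1-e^{-1/2}$. For fixed $m$, replacing Step 1 by enumeration gives the factor $\lfloor m/2\rfloor/m$ in polynomial time.*

*Proof.* Only polynomially many rational rank computations are needed. Procedure 1 never removes a pair of opposite columns, so $\mathcal L$ contains the Kalman space of $\mathcal D$. By Lemma 2(c), $\mathcal V_s$ is controllable, and $\dim\mathcal L\ge|\mathcal V_s|=r(\mathcal D)$.

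The rest is the standard analysis of [15]. Let $\mathcal D^\star$ be the set of at most $m$ nodes actuated by an optimal placement. By Corollary 1, $r(\mathcal D^\star)\ge\tau_m$. The function $r$ is the dimension of a sum of subspaces, one per node. At any stage, the increments offered by the individual nodes of $\mathcal D^\star$ therefore sum to at least $\tau_m-r(\mathcal D)$. Each iteration thus removes at least a fraction $1/m$ of any remaining deficit, which gives the first bound.

For the second, add the nodes of $\mathcal D^\star$ one at a time, and keep up to $\lfloor m/2\rfloor$ of them with the largest increments. Omitting the others cannot decrease these increments. ∎

Spending two inputs on every driver node may look wasteful. The next theorem shows that, unless P = NP, no polynomial-time method has a better worst-case constant.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Given a rational matrix $A$ and a positive integer $\theta$, it is NP-hard:*

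*(i) for each fixed $m\ge1$, to distinguish $\tau_m\ge\theta$ from $\tau_m\le(\lfloor m/2\rfloor/m+\varepsilon)\theta$;*

*(ii) when an even $m$ is part of the instance, to distinguish $\ell_m\ge\theta$ from $\tau_m\le(1-e^{-1/2}+\varepsilon)\theta$.*

Since $\ell_m\le\tau_m$, the threshold $1-e^{-1/2}$ for even budgets applies to both objectives. For $m=1$, statement (i) rules out every constant factor.

In both constructions, a complex variable stands for two nodes, its real and imaginary parts. A *cell* consists of three nodes $(z_h,p_h)\in\mathbb R\times\mathbb C$. We specify $A$ by giving the free dynamics after a unit triangular change of coordinates.

*Proof of (i).* We reduce from 3-SAT. Encoding a hard problem in oscillations with independent frequencies is an idea of Bell et al. [16].

*Encoding the formula.* Take a nonempty formula with three distinct variables per clause, and let $\pi_i$ be the $i$-th prime. Put

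$$F(t)=\sum_{\text{clauses}}\ \prod_{\text{literals}}\big(1\mp\cos(\sqrt{\pi_i}\,t)\big),$$

where $i$ is the variable of the literal and the minus sign is used for unnegated literals. As a function of the cosines, $F$ is affine in each. At a vertex of the cube it equals eight times the number of violated clauses. Hence $F\ge8$ if the formula is unsatisfiable.

The numbers $\sqrt{\pi_i}$ are rationally independent. If the formula is satisfiable, Kronecker's theorem therefore gives $\liminf_{t\to\infty}F=0$ and $\limsup_{t\to\infty}F\ge8$.

Let $\phi=1-(1-e^{-t})F$. Each cosine is the top left entry of the exponential of $t\left(\begin{smallmatrix}0&1\\-\pi_i&0\end{smallmatrix}\right)$. Direct sums of realizations give sums of functions, and Kronecker sums give products. We thus obtain in polynomial time a rational realization $\phi(t)=c^{\mathrm T}e^{Dt}g$ of some dimension $d\ge3$. Since $c^{\mathrm T}g=\phi(0)=1$, passing to a basis made of $g$ and a basis of $\ker c^{\mathrm T}$ gives $c=g=\mathfrak e_1$.

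*The network.* A *block* has nodes $\xi\in\mathbb R^d$ and $N$ cells. For $h=1,\dots,N$, set

$$\hat z_h=z_h+\xi_1,\qquad \hat p_h=p_h-(1+\mathrm i)(Nz_h-\xi_1),$$

$$\dot\xi=D\xi,\qquad \dot{\hat z}_h=0,\qquad \dot{\hat p}_h=\lambda_h\hat p_h,\qquad\lambda_h=-1+\mathrm ih .$$

The free response from the versor of $\xi_1$ is

$$z_h=(1-e^{-t})F,\qquad p_h=(1+\mathrm i)\big(f+e^{\lambda_ht}\big),\qquad f:=(N+1)(1-e^{-t})F-1. \tag{5}$$

The network consists of $m$ disjoint blocks. We take $N=\lceil(d+m)/\varepsilon\rceil$ and $\theta=2Nm$. By Lemma 2(d), a subset is controllable exactly when its part in each block is controllable by the inputs of that block.

*Satisfiable case.* Place one positive input at $\xi_1$ in each block. Let $y$ be supported on the $2N$ nodes $\Re p_h,\Im p_h$ of one block. Write $c_h=y_{\Re p_h}-\mathrm iy_{\Im p_h}$, and let $\beta$ be the sum of the entries of $y$. By (5),

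$$y^{\mathrm T}e^{At}b=\beta f(t)+e^{-t}\sum_h\Re\big((1+\mathrm i)c_he^{\mathrm iht}\big).$$

Suppose this is nonnegative. Since $\liminf f=-1$ and $\limsup f>0$, we must have $\beta=0$. The remaining trigonometric polynomial is nonnegative with zero mean, so it vanishes and $y=0$. Hence $\tau_m\ge\theta$.

*Unsatisfiable case.* A block without inputs has no controllable node. A block with one input has at most $d$ nodes in any controllable subset, as the following cases show.

- If the input is in a cell, it affects only the three nodes of that cell.
- If it is at $\xi_j$ with $j\ne1$, all hatted variables stay zero. The Kalman space then has dimension at most $d$.
- If it is at $\xi_1$, use $F\ge8$ and $|e^{\lambda_ht}-1|\le|\lambda_h|(1-e^{-t})\le(N+1)(1-e^{-t})$. These show that $z_h$, $\Re p_h$ and $\Im p_h$ in (5) are nonnegative. Whatever the sign of the input, no cell node is controllable.

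At most $\lfloor m/2\rfloor$ blocks have two or more inputs. In each, the Kalman space has dimension at most $d+2N+m$, because $\hat z$ is constant along free motions. Hence

$$\tau_m\le2N\lfloor m/2\rfloor+m(d+m)\le(\lfloor m/2\rfloor/m+\varepsilon)\theta.\qquad∎$$

For (ii) we use Feige's gap theorem [17, Theorem 5.3 and its proof]; see also [18]. It states that, for every small $\eta'>0$, given a family of subsets of a finite set $U$ and an integer $m$, it is NP-hard to distinguish the following cases: some $m$ subsets partition $U$; or any $m$ subsets cover at most $(1-1/e+\eta')|U|$ points. We need a half-budget form of it.

**Lemma 3.** *Fix $\eta\in(0,1/2)$. Given distinct subsets $U_1,\dots,U_s$ of $U=\{1,\dots,N\}$ and an even $m\le s$ with $s+3m\le\eta N$, it is NP-hard to distinguish:*

*(Y) some $m$ subsets partition $U$;*

*(N) no $m$ subsets cover $U$, and any $m/2$ cover at most $(1-e^{-1/2}+\eta)N$ points.*

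*Proof.* Apply Feige's theorem with $\eta'=\eta/5$, and delete duplicate subsets. We may assume $s,N\ge m>1/\eta'$, since the other instances can be decided in polynomial time.

If $m$ is odd, add a new point and its singleton, and increase $m$ by one. Any $m+1$ old subsets cover at most $1+1/m$ times as much as the best $m$. So the covered fraction in a negative instance stays at most $1-1/e+3\eta'<1$.

A positive instance admits a probability distribution on the subsets that covers each point with probability at least $1/m$. This can be checked by linear programming, so we may assume such a distribution exists. If $m/2$ subsets leave a fraction $\beta$ uncovered, adding $m/2$ independent samples leaves at most $\beta e^{-1/2}$ in expectation. In a negative instance, therefore,

$$\beta\ge e^{1/2}(1/e-3\eta')\ge e^{-1/2}-\eta .$$

Finally, replicate all points equally until $s+3m\le\eta N$. ∎

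*Proof of Theorem 4(ii).* Take an instance of Lemma 3 with $\eta=\varepsilon/2$, and set $\theta=2N$.

*Encoding partitions.* We use a Vandermonde device from hardness proofs for linear degeneracy [19], [20]. Define

$$\mu_i=m\sum_{h\in U_i}(m+1)^h-\sum_{h\in U}(m+1)^h,\qquad a_i=(1,\mu_i,\dots,\mu_i^{m-2},\mu_i^m)^{\mathrm T}\in\mathbb Z^m .$$

The $\mu_i$ are distinct, so any $m-1$ of the $a_i$ are independent. For $|I|=m$,

$$\det[a_i]_{i\in I}=\Big(\sum_{i\in I}\mu_i\Big)\prod_{i<j\text{ in }I}(\mu_j-\mu_i).$$

By uniqueness of expansions in base $m+1$, this vanishes exactly when the sets $U_i$, $i\in I$, partition $U$. Put

$$\Gamma_{hi}=(1,h,\dots,h^{m-1})\,a_i,\qquad \gamma=\max_{h,i}|\Gamma_{hi}|,\qquad M=(N+3)\,m\,m!\,\gamma^{m-1}.$$

Each $m\times m$ submatrix of $\Gamma$ is a Vandermonde matrix times some $[a_i]_{i\in I}$. In case (N), all of them are therefore nonsingular.

*The network.* There are $s$ *sources* $\xi_i\in\mathbb C$ and $N$ cells. With $q_i=\Re\xi_i+\Im\xi_i$, set

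$$\hat z_h=z_h+M\sum_i\Gamma_{hi}q_i,\qquad \hat p_h=p_h-(1+\mathrm i)z_h+\sum_{i:\,h\in U_i}q_i,$$

$$\dot\xi_i=(-2+\mathrm i)\xi_i,\qquad\dot{\hat z}_h=0,\qquad\dot{\hat p}_h=\lambda_h\hat p_h,\qquad\lambda_h=-2+\mathrm i(h+1).$$

This defines an integer matrix $A$ of polynomial bit size. A free motion starting in a cell stays in that cell.

From the versor of either node of source $i$, we have $q_i(t)=e^{-2t}(\cos t\pm\sin t)$. With $\kappa=1-q_i$, the cells respond as

$$z_h=M\Gamma_{hi}\kappa,\qquad p_h=(1+\mathrm i)M\Gamma_{hi}\kappa+\mathbf 1_{h\in U_i}\,(e^{\lambda_ht}-q_i). \tag{6}$$

For $t\ge0$ we have $\kappa\ge1-e^{-2t}(1+t)\ge te^{-2t}$, and hence

$$|e^{\lambda_ht}-q_i|\le(h+1+\sqrt2)\,te^{-2t}\le(N+3)\kappa. \tag{7}$$

*Case (Y).* Let $I$ index a partition. Then $\sum_{i\in I}\alpha_ia_i=0$ for some coefficients, all nonzero. Let $b_i$ be the versor of $\Re\xi_i$ multiplied by the sign of $\alpha_i$.

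The only real eigenvalue of $A$ is $0$, and its projector $\Pi_0$ retains only the coordinates $\hat z$. Thus $\sum_i|\alpha_i|\Pi_0b_i=0$. If $y^{\mathrm T}A$ vanishes on $\mathcal K$, then $y^{\mathrm T}\Pi_0=y^{\mathrm T}$ on $\mathcal K$, because $\Pi_0$ is a polynomial in $A$ with constant term one. So $\sum_i|\alpha_i|\,y^{\mathrm T}b_i=0$, and (3) has no solution. Theorem 1(ii) gives $\mathcal L=\mathcal K$.

Every $h$ is covered, so no eigenfunctional $\hat p_h$ vanishes on $\mathcal K$. The $2N$ distinct numbers $\lambda_h,\overline{\lambda_h}$ are therefore eigenvalues of $A$ on $\mathcal K$. Hence $\ell_m\ge2N=\theta$.

*Case (N).* Fix any placement. Call a source *single* if its two nodes together receive exactly one input, and *double* if they receive at least two. Let $U'$ be the union of the $U_i$ over the double sources. There are at most $m/2$ of these, so $|U'|\le(1-e^{-1/2}+\eta)N$.

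Call a node of cell $h$ *exposed* if the cell receives no input, and either the node is $z_h$ or $h\notin U'$. At most $2s+3m+2|U'|$ nodes of the network are not exposed.

We claim that a controllable subset cannot contain exposed nodes from $m$ different cells. Suppose it does, and select one such node in each cell $h$ of a set $E$ with $|E|=m$. Choose a set $I$ of $m$ sources containing all actuated ones. For $i\in I$, let $\sigma_i$ be the sign of the input if $i$ is single, $0$ if it is double, and $1$ if it is not actuated. Solve

$$\sum_{h\in E}y_h\Gamma_{hi}=\sigma_i\qquad(i\in I).$$

Since $\sigma\ne0$, we have $y\ne0$. The matrix is integer and nonsingular, so Cramer's rule gives $\|y\|_1\le m\,m!\,\gamma^{m-1}$. Regard $y$ as a vector supported on the selected nodes, and let $b$ be a column of $B$.

- If $b$ acts on a cell, then $y^{\mathrm T}e^{At}b=0$, since that cell is not in $E$.
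- If $b$ acts on a double source $i$, the last term of (6) is absent at every exposed node. Hence $y^{\mathrm T}e^{At}b=\pm M\sigma_i\kappa=0$.
- If $b$ acts on a single source, (6) and (7) give $y^{\mathrm T}e^{At}b\ge\big(M-(N+3)\|y\|_1\big)\kappa\ge0$.

This contradicts Lemma 2(d) and proves the claim. A controllable subset thus has fewer than $3m$ exposed nodes, and

$$\tau_m\le2|U'|+2s+6m\le(1-e^{-1/2}+\varepsilon)\,\theta.\qquad∎$$

### Application on a sample network

We revisit the example of [1], where $b_1=-\mathfrak e_6$, $b_2=-\mathfrak e_2$ and

$$A=\begin{bmatrix}1&-4&0&0&0&0&0\\4&1&0&0&0&0&0\\1&0&3&0&-1&0&-1\\0&0&1&4&1&0&4\\0&0&0&0&2&-3&0\\0&0&0&0&3&2&0\\0&0&0&0&-3&0&0\end{bmatrix}.$$

The vectors $(3,-6,30,0,0,0,-10)$ and $(0,0,0,0,-6,-9,-13)$ are left eigenvectors for the eigenvalues $3$ and $0$. In Procedure 1, the first removes $b_2$ and the second removes $b_1$. Hence $\mathcal L=\{0\}$, whereas [1] reports a five-dimensional space.

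In Procedure 2, the initial drifts are $-\frac{27}{52}\mathfrak e_4$ and $\frac4{25}\mathfrak e_4$, so rule (b) adds $\mathfrak e_4$. In the quotient, $b_1$ excites only the eigenvalues $2\pm3\mathrm i$ and $0$, so rule (a) adds a plane. The drifts are then eigenvectors for $0$ and $3$, and the procedure stops with $\dim\mathcal Z=3$.

Modulo $\mathcal Z$, the cone $\mathcal C$ spans four dimensions, while $G$ has rank at most three because $\delta(b_1)=b_1$. By Theorem 2, $\mathcal C$ is not polyhedral.

The subset $\{1,\dots,6\}$ found in [1] is nevertheless controllable. Suppose that $y_7=0$ and $y^{\mathrm T}e^{At}B\ge0$. Then $y\perp\mathcal Z$, so $y_4=0$ and the response to $b_1$ is the constant $-3y_3/13$. The response to $b_2$ is $y_3e^{3t}/5+O(e^t)$. Hence $y_3=0$, and the remaining purely oscillatory responses force $y=0$.

Steps 1 and 2 return four nodes on this network. Their worst-case optimality thus does not mean that they beat the heuristic of [1] on every instance.

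## VI. Conclusions

For continuous-time linear systems with any number of unilateral inputs, we have computed the lineality spaces of the reachable cone and of its closure, and determined when each cone is polyhedral. Assuming P ≠ NP, we have also found the approximation threshold of the placement problem of [1]. It is $1-e^{-1/2}$ for even budgets given as part of the instance, and $\lfloor m/2\rfloor/m$ for each fixed budget.

The procedures of Section IV use exact spectral data, and we have not studied their numerical behavior. The hard instances are directed, signed networks, with large weights in Theorem 4(ii). Whether better ratios are possible for undirected networks or bounded weights is left open.
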